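\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[On Zeroes of Random Polynomials]{On Zeroes of Random Polynomials:\\ a Short Proof of a Theorem of Steinerberger and Wu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random polynomials, independent roots, logarithmic potential, unwinding}

\begin{abstract}
Let $p_n$ be the monic polynomial whose $n$ roots are independent samples from a probability measure $\mu$ on $\C$ with a bounded, compactly supported density, and let $U$ be the logarithmic potential of $\mu$. We give a short proof of the theorem of Steinerberger and Wu on the solutions of $p_n(z)=p_n(0)$: their empirical measure converges, in fact almost surely, to
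$$\nu=\frac{1}{2\pi}\Delta\max\{U,U(0)\}.$$
Cancellation between $p_n(z)$ and $p_n(0)$ is controlled by integrating one algebraic identity over a single root. If $\mu$ is also radial and supported outside the closed unit disk, the same estimate shows that the expected number of solutions in that disk is asymptotic to an explicit multiple of $\sqrt n$.
\end{abstract}

\maketitle

\section{Introduction and main results}

This note gives a short proof of the main theorem of Steinerberger \& Wu \cite{sw}. Throughout, $\mu$ is a probability measure on $\C$ with a bounded, compactly supported density; this includes the continuous, compactly supported densities of \cite{sw}. The points $z_1,z_2,\dots$ are independent with law $\mu$, and
$$p_n(z)=\prod_{k=1}^n(z-z_k),\qquad \nu_n=\frac1n\sum_{z:\ p_n(z)=p_n(0)}\delta_z,$$
where solutions are counted with multiplicity. In the radial case, the solutions are asymptotically distributed like the roots.

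\begin{theorem}[cf.\ {\cite[Theorem 1]{sw}}]\label{thm:radial}
If $\mu$ has a bounded, compactly supported, radial density, then almost surely $\nu_n\to\mu$ weakly.
\end{theorem}

For critical points, the analogous convergence (in probability) needs no symmetry, as conjectured by Pemantle \& Rivin \cite{pr} and proved by Kabluchko \cite{kab}. For our equation, the general answer depends on the potential
$$U(z)=\int_\C\log|z-x|\,d\mu(x)\qquad\mbox{and the sets}\qquad A=\{U>U(0)\},\quad B=\{U=U(0)\}.$$

\begin{theorem}[Main Result]\label{thm:main}
Suppose that $\mu$ has a bounded, compactly supported density. Then almost surely $\nu_n$ converges weakly to the probability measure
$$\nu=\frac1{2\pi}\Delta V,\qquad\mbox{where}\quad V=\max\{U,U(0)\}.$$
This measure agrees with $\mu$ on $A$, and its remaining mass $1-\mu(A)$ lies on $B$. Moreover, for every smooth function $\varphi$ on $\C$,
\begin{equation}\label{eq:rate}
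\left(\E\left|\int\varphi\,d\nu_n-\int\varphi\,d\nu\right|^4\right)^{1/4}\le\frac{C_{\mu,\varphi}}{\sqrt n}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 2]{sw}. The formula for $\nu$, the almost sure convergence and the rate are by-products of the proof. No regularity of $B$ is assumed, and $B$ may have positive area: it contains a disk if $\mu$ is radial and vanishes near the origin.

The proof in \cite{sw} uses two concentration lemmas and an estimate on the separation of roots, and then applies Rouch\'e's theorem near individual roots. We work with potentials, and the closest earlier work in this direction is that of O'Rourke \& Reddy \cite{or} and Kraus, Michelen \& O'Rourke \cite{kmo} on sums of \emph{independent} polynomials with i.i.d.\ roots. The description of the limit by a maximum of potentials, and the comparison of a sum with its largest term, appear there. Those papers allow much more general measures, though their statements do not cover the dependent pair $p_n(z)$, $p_n(0)$. They reach convergence in probability by the scheme of \cite{kab}, which has three parts: an anti-concentration theorem for sums of independent variables, a separate $L^2$ bound on the potentials, and a dominated convergence lemma of Tao \& Vu \cite{tv}.

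We need none of these tools. Their place is taken by the bound
$$\E\left|\frac{p_n(z)}{p_n(z)-p_n(0)}\right|\le\frac{C}{|z|}\qquad\mbox{for all $n$ and all $z\neq0$ in a fixed disk},$$
which follows from the identity \eqref{eq:key} below by integrating over $z_n$ alone. Splitting off one root and integrating against its bounded density is a known device: Jalowy \cite[\S2]{jal} uses it for the heat flow of $p_n$, by analogy with Schur complements in random matrix theory. The point here is that one such step suffices, because the bound is uniform in $n$ and integrable in $z$. The complete proof of Theorem \ref{thm:main} runs from the start of \S3 to the end of \S3.2.

The formula for $\nu$ also gives its density on the regular part of $B$.

\begin{theorem}[Density of $\nu$ on $B$]\label{thm:curve}
In the setting of Theorem \ref{thm:main}, let $b\in B$ lie outside the support of $\mu$ and satisfy $\nabla U(b)\ne0$. Then, near $b$, the set $B$ is an analytic arc and $\nu$ has density $|\nabla U|/2\pi$ with respect to arclength on it.
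\end{theorem}

This corresponds to the density formula in \cite[Theorem 3]{sw}, where the exponent $-1$ should be $+1$ (see \S3.6; we refer to the arXiv version throughout). We do not treat the spacing of consecutive solutions, which that theorem also describes.

\section{Application to the Unwinding Series}

\textbf{Unwinding.} The unwinding series of a holomorphic function is produced by repeatedly subtracting the value at the origin and dividing out the Blaschke product of the zeroes in the unit disk. It goes back to Coifman and Nahon \cite{nahon} and, independently, to Qian \cite{qian}. Coifman \& Steinerberger \cite{cs} relate its speed of convergence to the zeroes removed at each step.

\medskip
\textbf{Polynomials.} Starting from $p_n$, the first step removes $N_n$ zeroes, where $N_n$ counts the solutions of $p_n(z)=p_n(0)$ with $|z|<1$. For radial $\mu$ supported outside the closed unit disk, Theorem \ref{thm:radial} gives $N_n=o(n)$, as observed in \cite{sw}. Our estimate is precise enough to give the asymptotics of the mean.

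\begin{corollary}\label{cor}
Suppose that $\mu$ has a bounded radial density with compact support in $\{|x|>1\}$, and put $m_j=\int|x|^{-2j}d\mu(x)$. Then
$$\lim_{n\to\infty}\frac{\E N_n}{\sqrt n}=c_\mu:=\frac{\sum_{j\ge1}m_j/j}{2\big(\pi\sum_{j\ge1}m_j/j^2\big)^{1/2}}>0.$$
\end{corollary}

For such $\mu$ we have $\nu=\mu$. If $\varphi\ge0$ is smooth, equals $1$ on the unit disk and vanishes on the support of $\mu$, then $N_n\le n\int\varphi\,d(\nu_n-\nu)$. Hence the rate in \eqref{eq:rate} cannot be improved in general. The same inequality and \eqref{eq:rate} give $\E N_n^2=O(n)$, so by the Paley--Zygmund inequality $\mathbb P(N_n\ge c_\mu\sqrt n/2)$ stays bounded away from $0$ for large $n$. This corrects the remark after \cite[Corollary 4]{sw} that, with high probability, the origin is the only solution in the disk; the conclusion $N_n=o(n)$ is unaffected.

\section{Proofs}

We prove two lemmata and deduce Theorem \ref{thm:main}; the other statements follow afterwards. Write
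$$q_n(z)=p_n(z)-p_n(0).$$
The plan is to show that $\log|q_n(z)|$ is close to the larger of $\log|p_n(z)|$ and $\log|p_n(0)|$, each of which is a sum of i.i.d.\ variables.

Fix $R>0$ such that $\mu$ is supported in $\{|x|\le R\}$, and let $D=\{|z|\le3R\}$. Constants implied by $\lesssim$ depend only on $\mu$ and $R$. If $f$ is the density of $\mu$, splitting the integral at $|w-x|=1$ gives
\begin{equation}\label{eq:K}
K:=\sup_{w\in\C}\int_\C\frac{d\mu(x)}{|w-x|}\le1+2\pi\|f\|_{L^\infty}<\infty.
\end{equation}
In particular $U$ is finite, and it is continuous because $\log|z-x|-\log|w-x|\le|z-w|/|w-x|$.

From potential theory we use only the following textbook facts \cite[Chapters 2 and 3]{ran}. In the sense of distributions, $\Delta\log|z-a|=2\pi\delta_a$, so that
$$\Delta U=2\pi\mu\qquad\mbox{and}\qquad\Delta\log|q_n|=2\pi n\,\nu_n.$$
Also, $V$ is subharmonic, being the maximum of two subharmonic functions, so $\nu=\Delta V/2\pi$ is a positive, locally finite measure.

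\subsection{Two Lemmata}

\begin{lemma}\label{lem:one}
Let $z\in D\setminus\{0\}$ and $n\ge1$. Then $q_n(z)\ne0$ almost surely, and
$$\E\left|\frac{p_n(z)}{q_n(z)}\right|\le\frac{4R(1+RK)}{|z|}.$$
\end{lemma}

\begin{proof}
The case $n=1$ is clear, since $q_1(z)=z$ and $|p_1(z)|\le4R$. Let $n\ge2$. By induction, $w=z\,p_{n-1}(z)/q_{n-1}(z)$ is defined almost surely, and it is independent of $z_n$. We have
$$q_n(z)=(z-z_n)\,p_{n-1}(z)+z_n\,p_{n-1}(0)=(w-z_n)\,q_{n-1}(z),$$
which is almost surely nonzero because $\mu$ has no atoms. Therefore
\begin{equation}\label{eq:key}
\frac{z\,p_n(z)}{q_n(z)}=(z-z_n)\,\frac{w}{w-z_n}=(z-z_n)\left(1+\frac{z_n}{w-z_n}\right).
\end{equation}
The right-hand side has modulus at most $4R\,(1+R/|w-z_n|)$. Integrate over $z_n$, with $w$ fixed, and use \eqref{eq:K}.
\end{proof}

We take fourth moments in the next lemma so that the resulting errors are summable in $n$.

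\begin{lemma}\label{lem:two}
Let $z\in D\setminus\{0\}$ and $n\ge1$. Then
$$\E\big(\log|q_n(z)|-nV(z)\big)^4\lesssim n^2+\frac1{|z|}.$$
\end{lemma}

\begin{proof}
We use twice that $(\log s)^4\le24(s+1/s)$ for $s>0$. Put
$$M_n(z)=\max\{\log|p_n(z)|,\log|p_n(0)|\}\qquad\mbox{and}\qquad t=\frac{p_n(z)}{q_n(z)}.$$
Since $t-1=p_n(0)/q_n(z)$, we have $M_n(z)-\log|q_n(z)|=\log s$ with $s=\max\{|t|,|t-1|\}$. As $1/2\le s\le1+|t|$, Lemma \ref{lem:one} gives
\begin{equation}\label{eq:max}
\E\big(\log|q_n(z)|-M_n(z)\big)^4\le24\,(3+\E|t|)\lesssim\frac1{|z|}.
\end{equation}
Next, let $y\in D$. The variables $X_k=\log|y-z_k|-U(y)$ are i.i.d.\ and centered, and $\E X_1^4\lesssim1$ because $\E(\log|y-z_1|)^4\le24(4R+K)$. Expanding the fourth power of their sum,
$$\E\big(\log|p_n(y)|-nU(y)\big)^4=n\,\E X_1^4+3n(n-1)(\E X_1^2)^2\lesssim n^2.$$
Apply this with $y=z$ and $y=0$. Since $|\max\{a,b\}-\max\{a',b'\}|\le|a-a'|+|b-b'|$, we get $\E(M_n(z)-nV(z))^4\lesssim n^2$. Together with \eqref{eq:max}, this is the claim.
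\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
On the open set $A$ we have $V=U$, so $\nu=\mu$ there. On the open set $\{U<U(0)\}$ the function $V$ is constant, so $\nu=0$ there. If $|z|>2R$, then $|z-x|>|x|$ whenever $|x|\le R$, and hence $|p_n(z)|>|p_n(0)|$ and $z\in A$. Thus $\nu_n$ and $\nu$ are supported in $\{|z|\le2R\}$.

Let $\lambda$ denote area measure and set
$$\varepsilon_n=\int_D\left|\frac1n\log|q_n|-V\right|d\lambda.$$
Since $1/|z|$ is integrable on $D$, H\"older's inequality, Tonelli's theorem and Lemma \ref{lem:two} give $\E\varepsilon_n^4\lesssim n^{-2}$. So $\sum_n\varepsilon_n^4$ has finite expectation, and $\varepsilon_n\to0$ almost surely. For every smooth $\varphi$ supported in $D$,
\begin{equation}\label{eq:test}
\left|\int\varphi\,d\nu_n-\int\varphi\,d\nu\right|=\frac1{2\pi}\left|\int_D\left(\frac1n\log|q_n|-V\right)\Delta\varphi\,d\lambda\right|\le\frac{\|\Delta\varphi\|_{L^\infty}}{2\pi}\,\varepsilon_n.
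\end{equation}
Choosing $\varphi=1$ on $\{|z|\le2R\}$ shows that $\nu(\C)=1$, and therefore $\nu(B)=1-\mu(A)$. On $\{|z|\le2R\}$, every continuous function is a uniform limit of smooth functions supported in $D$, so $\nu_n\to\nu$ weakly whenever $\varepsilon_n\to0$. Finally, \eqref{eq:rate} follows from \eqref{eq:test} after multiplying $\varphi$ by a cutoff supported in $D$ and equal to $1$ on $\{|z|\le2R\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:radial}}

\begin{proof}
The mean of $\log|z-x|$ over the circle $|x|=r$ is $\log\max\{|z|,r\}$. For radial $\mu$ this gives $U(z)=\int\log\max\{|z|,|x|\}\,d\mu(x)\ge U(0)$. Hence $V=U$ and $\nu=\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}

\begin{proof}
Near $b$ the function $U$ is harmonic, so $U-U(0)=\operatorname{Re}F$ with $F$ holomorphic and $|F'|=|\nabla U|\ne0$. In the local coordinate $\zeta=F(z)$, the set $B$ is the imaginary axis and $V-U(0)=\max\{\operatorname{Re}\zeta,0\}$. The Laplacian of this function of $\zeta$ is arclength $|d\zeta|$ on the imaginary axis. The pairing $\int V\Delta\varphi\,d\lambda$ is invariant under conformal changes of variable, so near $b$ the measure $2\pi\nu$ is $|d\zeta|=|\nabla U|\,|dz|$ on $B$.
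\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Choose $\rho>1$ such that $\mu$ is supported in $\{|x|\ge\rho\}$, and let $0<r<\rho$. Then
$$M_n(r)=\log|p_n(0)|+\max\{S_n,0\},\qquad S_n=\sum_{k=1}^n\log|1-r/z_k|.$$
Integrating $\log|1-r/x|=-\operatorname{Re}\sum_{j\ge1}r^j/(jx^j)$ and its square over circles shows that the summands have mean $0$ and variance
$$\sigma(r)^2=\frac12\sum_{j\ge1}\frac{m_jr^{2j}}{j^2}.$$
Put $G_n(r)=\E\log|q_n(r)|-nU(0)$. By \eqref{eq:max}, $G_n(r)-\E\max\{S_n,0\}$ is bounded in $n$. Since $S_n/\sqrt n$ is bounded in $L^2$, the central limit theorem yields $G_n(r)/\sqrt n\to\sigma(r)/\sqrt{2\pi}$.

Let $N_n(r)$ count the zeroes of $q_n$ in $\{|z|<r\}$. The law of $|q_n(z)|$ depends only on $|z|$. Taking expectations in Jensen's formula, which Lemma \ref{lem:two} permits, we get
$$G_n(b)-G_n(a)=\int_a^b\E N_n(r)\,\frac{dr}{r}\qquad(0<a<b<\rho).$$
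As $N_n(r)$ is nondecreasing in $r$, it follows that for $0<a<1<b<\rho$,
$$\frac{G_n(1)-G_n(a)}{\log(1/a)}\le\E N_n\le\frac{G_n(b)-G_n(1)}{\log b}.$$
Divide by $\sqrt n$, let $n\to\infty$, and then let $a,b\to1$. Both bounds tend to $\sigma'(1)/\sqrt{2\pi}=c_\mu$.
\end{proof}

\subsection{An explicit example}

Let $\mu$ be uniform on the disk of radius $1$ centered at $a>0$. Then
$$U(z)=\begin{cases}\frac12(|z-a|^2-1)&\mbox{if }|z-a|\le1,\\ \log|z-a|&\mbox{otherwise,}\end{cases}$$
so $B$ is the circle $|z-a|=a$ and $A$ is its exterior. The measure $\nu$ keeps the part of $\mu$ outside $B$ and spreads the remaining mass $\min\{a^2,1\}$ over $B$. It does so uniformly, because $V$ is radial about $a$. For $a>1$ the density on $B$ is therefore $1/(2\pi a)=|\nabla U|/2\pi$, as in Theorem \ref{thm:curve}. The formula in \cite[Theorem 3]{sw} is written in terms of $|\partial_t\int\arg(\gamma(t)-x)\,d\mu(x)|$, with $\gamma$ an arclength parametrization of $B$. By the Cauchy--Riemann equations this quantity equals $|\nabla U|=1/a$, so it must enter with exponent $+1$.

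\end{document}
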